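\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assm}[thm]{Assumption}
\newtheorem*{claim}{Original statement}

\newcommand{\PA}{\mathrm{pa}}
\newcommand{\cmb}{\mathrm{cmb}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\dep}{\mathrel{\not\!\perp\!\!\!\perp}}

\title{Identifying Directed Edges From Partial Orderings:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partial causal ordering can shorten the search for the edges of a directed acyclic graph (DAG). The main theorem of Shojaie and Chen (2024) asserts that, under layering-adjacency-faithfulness, the edges between two layers are identified by pairwise independence tests over subsets of a conditional Markov blanket. This theorem cannot be proved as stated: each of its two implications fails for a Gaussian model on four nodes. In this paper, we give one short proof of two corrected versions. The first keeps the original hypotheses and modifies the criterion. The second keeps the original criterion and adds two conditions, both implied by adjacency faithfulness, neither of which can be dropped. The proof uses the local Markov property at a single node and one elementary rule of conditional independence.
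\end{abstract}

\section{Introduction}\label{sec:intro}

Directed acyclic graphs (DAGs) describe causal systems through the conditional independencies that they impose, and constraint-based algorithms recover their edges by testing these independencies \citep{spirtes2000}. The main expense is the search for a set that separates two given nodes. A complete causal ordering removes this search, since each variable can be regressed on its predecessors \citep{shojaie2010}. Often, however, one only knows that a group of variables $\X$, such as exposures, precedes another group $\Y$, such as outcomes. Such an ordering is also called tiered background knowledge \citep{bang2023}.

Markov blankets offer another way to shorten the search. Under faithfulness, two non-adjacent nodes are separated by a subset of the blanket of either one \citep{margaritis1999,amin2024}. The PODAG algorithm of \citet{shojaie2024} combines the two ideas. It screens $\X$ for possible parents of each outcome, and then searches the part of the blanket that lies in $\Y$. The main result of that paper, Theorem~3.5, asserts that this identifies all edges from $\X$ to $\Y$ under a condition weaker than the adjacency faithfulness of \citet{ramsey2006}. Its proof, the only one known to us, appeals to the intersection property of conditional independence. That property is also used in a separate lemma to make the blanket unique.

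In this paper, we look for a simpler proof. We do not prove the theorem exactly as stated, because that statement is false, even when the intersection property holds. Instead, we show that the hypotheses can be kept if the criterion is amended, and that the criterion can be kept if the hypotheses are amended. Both results follow from an argument of a few lines, which needs no intersection property, no uniqueness of blankets and no $d$-separation.

We separate a node from its non-descendants by conditioning on its parents. This is classical, and it is also the choice of \citet{shojaie2024}. The simplification comes from keeping the resulting independence in its \emph{joint} form, so that every step only weakens a statement already in hand. Tests on sets of nodes have been used for a different relaxation of faithfulness by \citet{marx2021}.

Section~\ref{sec:problem} formulates the problem and gives the counterexamples. Section~\ref{sec:method} presents the corrected theorem, and Section~\ref{sec:gauss} derives a version with pairwise tests for Gaussian models. Proofs are in Appendix~\ref{sec:proofs}.

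\section{Identifying Edges Between Layers}\label{sec:problem}

\subsection{Problem Formulation}

Let $G$ be a DAG on a finite set $V$, partitioned into layers $\X$ and $\Y$ with no edge from $\Y$ to $\X$. We identify nodes with random variables having joint distribution $\mathcal P$. We write $\PA_j$ for the parents of $j$, $\X_{-k}=\X\setminus\{k\}$ and $\Y_{-j}=\Y\setminus\{j\}$. Throughout, $k\in\X$ and $j\in\Y$, so $k$ and $j$ are adjacent exactly when $k\in\PA_j$. The distribution is \emph{Markov} to $G$ if each node is independent of its other non-descendants given its parents.

The following notions are those of \citet{shojaie2024}. The screened set of $j$ is $S_j=S_j^{(0)}\cap S_j^{(-j)}$, where
\[
S_j^{(0)}=\{k\in\X: j\dep k\mid \X_{-k}\},\qquad
S_j^{(-j)}=\{k\in\X: j\dep k\mid \X_{-k}\cup\Y_{-j}\}.
\]
The \emph{conditional Markov blanket} $\cmb_{\X}(j)$ is a smallest set $B\subseteq\Y_{-j}$ such that
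\begin{equation}\label{eq:cmb}
j\indep \Y_{-j}\setminus B\mid \X\cup B.
\end{equation}
If there are several, any one may be chosen.

\begin{defn}[Layering-adjacency-faithfulness]\label{def:LAF}
The distribution $\mathcal P$ is \emph{layering-adjacency-faithful} to $G$ if, for every edge $k\to j$ from $\X$ to $\Y$,
\[
j\dep k\mid\X_{-k}\cup T\qquad\text{for all }T\subseteq\Y_{-j},\text{ including }T=\varnothing.
\]
\end{defn}

For a given pair $k,j$, put $A=S_j\setminus\{k\}$. PODAG deletes the candidate edge $k\to j$ when it finds a set $T\subseteq\cmb_{\X}(j)$ with
\begin{equation}\label{eq:pair}
j\indep k\mid A\cup T.
\end{equation}

\begin{claim}[Shojaie and Chen, 2024, Theorem 3.5]
If $\mathcal P$ is Markov and layering-adjacency-faithful to $G$, then $k$ and $j$ are non-adjacent if and only if \eqref{eq:pair} holds for some $T\subseteq\cmb_{\X}(j)$.
\end{claim}

\subsection{Failure of the Original Statement}

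We give two linear structural equation models, in which $\varepsilon_1,\dots,\varepsilon_4$ are independent standard normal variables. In each, the parents of a node are the nodes on the right side of its equation. Both distributions are Markov to their graphs. Both have positive densities, and hence the intersection property.

The first model uses the familiar cancellation of two directed paths. Definition~\ref{def:LAF} permits the cancellation because one path passes through $\X_{-k}$. Screening then discards the node that blocked this path.

\begin{lem}\label{lem:ex1}
Let $\X=\{X_1,X_2\}$, $\Y=\{Y_1,Y_2\}$ and
\[
X_1=\varepsilon_1,\qquad X_2=X_1+\varepsilon_2,\qquad
Y_1=X_2+\varepsilon_3,\qquad Y_2=Y_1-X_1+\varepsilon_4.
\]
This model is layering-adjacency-faithful. The nodes $k=X_1$ and $j=Y_2$ are adjacent, yet \eqref{eq:pair} holds with $T=\varnothing$.
\end{lem}

The second model uses a cancellation in the inverse covariance matrix, of the kind that \citet{loh2014} exclude by assumption. It removes a parent from the blanket.

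\begin{lem}\label{lem:ex2}
Let $\X=\{X_1\}$, $\Y=\{Y_1,Y_2,Y_3\}$ and
\[
X_1=\varepsilon_1,\qquad Y_1=X_1+\varepsilon_2,\qquad
Y_2=Y_1+\varepsilon_3,\qquad Y_3=Y_1+Y_2-X_1+\varepsilon_4.
\]
This model is layering-adjacency-faithful. The nodes $k=X_1$ and $j=Y_2$ are non-adjacent, yet $k\in S_j$ and \eqref{eq:pair} fails for every $T\subseteq\cmb_{\X}(j)$.
\end{lem}

Thus, with exact tests, PODAG deletes a true edge in the first model and retains a false edge in the second. The examples locate two gaps in the original proof. That proof passes from \eqref{eq:pair} to $j\indep k\mid\X_{-k}\cup T$, an implication refuted by Lemma~\ref{lem:ex1}. It also takes $T=\PA_j\cap\Y$, which by Lemma~\ref{lem:ex2} need not lie in the blanket.

\section{Graph Identification from a Joint Independence}\label{sec:method}

The Markov property separates $j$ from all the omitted nodes of $\X$ at once. We therefore consider
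\begin{equation}\label{eq:joint}
j\indep\X\setminus A\mid A\cup T.
\end{equation}
This has the same conditioning set as \eqref{eq:pair}, and $k$ is one of the nodes in $\X\setminus A$. We will see that \eqref{eq:joint} characterizes non-adjacency under the original hypotheses. Two further conditions lead back to the original criterion.

\begin{assm}[Parents within the layer]\label{ass:within}
For every edge $u\to j$ within $\Y$, $j\dep u\mid V\setminus\{u,j\}$.
\end{assm}

\begin{assm}[Dependence after screening]\label{ass:screen}
For every edge $k\to j$ from $\X$ to $\Y$ and every $T\subseteq\cmb_{\X}(j)$, the dependence in Definition~\ref{def:LAF} persists when $\X_{-k}$ is replaced by $S_j\setminus\{k\}$.
\end{assm}

Assumption~\ref{ass:within} is part of the within-layer faithfulness that \citet[Assumption~5.1]{shojaie2024} impose for learning edges inside $\Y$. Assumption~\ref{ass:screen} is simply the ``if'' half of the original criterion, so any hypotheses that validate that criterion must imply it. We use it only for part (iii) below.

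\begin{thm}\label{thm:main}
Let $\mathcal P$ be Markov and layering-adjacency-faithful to $G$, and let $k\in\X$ and $j\in\Y$.
\begin{enumerate}
\item[(i)] The nodes $k$ and $j$ are non-adjacent if and only if \eqref{eq:joint} holds for some $T\subseteq\Y_{-j}$.
\item[(ii)] Under Assumption~\ref{ass:within}, they are non-adjacent if and only if \eqref{eq:joint} holds for some $T\subseteq\cmb_{\X}(j)$.
\item[(iii)] Under Assumptions~\ref{ass:within} and~\ref{ass:screen}, they are non-adjacent if and only if \eqref{eq:pair} holds for some $T\subseteq\cmb_{\X}(j)$.
\end{enumerate}
\end{thm}

Adjacency faithfulness requires adjacent nodes to be dependent given every set of other nodes \citep{ramsey2006}. Definition~\ref{def:LAF} and both assumptions are instances of this requirement, which gives the following.

\begin{cor}\label{cor:adj}
The conclusion of the original statement holds for every distribution that is Markov and adjacency-faithful to $G$, and in particular for every faithful one.
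\end{cor}

\begin{rem}\label{rem:sharp}
Neither assumption can be dropped from (iii), and Assumption~\ref{ass:within} cannot be dropped from (ii). Indeed, the model of Lemma~\ref{lem:ex1} satisfies Assumption~\ref{ass:within}, the model of Lemma~\ref{lem:ex2} satisfies Assumption~\ref{ass:screen}, and \eqref{eq:joint} implies \eqref{eq:pair}.
\end{rem}

\begin{rem}
One could instead define the blanket graphically, as the parents, children and other parents of children of $j$ that lie in $\Y$. It then contains $\PA_j\cap\Y$ by definition, and the proof gives (ii) and (iii) without Assumption~\ref{ass:within}. The original statement remains false under this reading, because Lemma~\ref{lem:ex1} uses $T=\varnothing$.
\end{rem}

\section{Identification in Gaussian Models}\label{sec:gauss}

In Gaussian models, pairwise tests can be retained without Assumption~\ref{ass:screen}. It suffices to replace $S_j$ by
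\[
D_T=\bigcup_{t\in T\cup\{j\}}S_t^{(0)},
\]
a union of sets that the screening step has already computed.

\begin{prop}\label{prop:gauss}
Let $\mathcal P$ be a nonsingular Gaussian distribution that is Markov and layering-adjacency-faithful to $G$. Then $k\in\X$ and $j\in\Y$ are non-adjacent if and only if
\[
j\indep k\mid (D_T\setminus\{k\})\cup T
\]
for some $T\subseteq\Y_{-j}$. Under Assumption~\ref{ass:within}, $T$ may be restricted to subsets of $\cmb_{\X}(j)$.
\end{prop}

\section{Discussion}

Layering-adjacency-faithfulness does identify the edges between two layers, as Theorem~\ref{thm:main}(i) shows. It does not justify the two reductions made by PODAG. Restricting the search to the blanket calls for a condition on edges within $\Y$. Shrinking the conditioning set in $\X$ can be justified by a joint test, by a stronger faithfulness condition or, for Gaussian models, by retaining $D_T$.

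Both counterexamples rely on exact cancellations, and by Corollary~\ref{cor:adj} the original criterion is valid under the usual faithfulness assumption. Our results concern the population only. We have not studied the finite-sample cost of the joint test or of the larger conditioning sets.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Results in Section~\ref{sec:problem}}

For a nonsingular Gaussian vector, the conditional law of one coordinate given a set of others is normal, with linear mean and constant variance. Hence $j\indep u\mid Z$ exactly when $u$ has coefficient zero in $\E[j\mid u,Z]$.

\begin{proof}[Proof of Lemma~\ref{lem:ex1}]
Since $Y_1=X_2+\varepsilon_3$ and $Y_2=X_2-X_1+\varepsilon_3+\varepsilon_4$,
\begin{align*}
\E[Y_1\mid\X]&=X_2, & \E[Y_1\mid\X,Y_2]&=(X_1+X_2+Y_2)/2,\\
\E[Y_2\mid\X]&=X_2-X_1, & \E[Y_2\mid\X,Y_1]&=Y_1-X_1.
\end{align*}
The edges between the layers are $X_2\to Y_1$ and $X_1\to Y_2$. The variable $X_2$ appears in both regressions of the first row, and $X_1$ in both of the second, so Definition~\ref{def:LAF} holds. The last regression also verifies Assumption~\ref{ass:within}.

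For $j=Y_2$, the second row gives $S_j=\{X_1,X_2\}\cap\{X_1\}$, so $A=\varnothing$ when $k=X_1$. Finally, $Y_2=\varepsilon_2+\varepsilon_3+\varepsilon_4$ is independent of $X_1=\varepsilon_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ex2}]
The vector $(Y_i-X_1)_{i=1}^3=(\varepsilon_2,\ \varepsilon_2+\varepsilon_3,\ 2\varepsilon_2+\varepsilon_3+\varepsilon_4)$ is independent of $X_1$ and has covariance matrix
\[
\begin{pmatrix}1&1&2\\1&2&3\\2&3&6\end{pmatrix}.
\]
Regressing its coordinates on one another gives
\begin{align*}
\E[Y_1\mid X_1]&=X_1, & \E[Y_3\mid X_1]&=X_1,\\
\E[Y_1\mid X_1,Y_2]&=(X_1+Y_2)/2, & \E[Y_3\mid X_1,Y_1]&=2Y_1-X_1,\\
\E[Y_1\mid X_1,Y_3]&=(2X_1+Y_3)/3, & \E[Y_3\mid X_1,Y_2]&=(3Y_2-X_1)/2,\\
\E[Y_1\mid X_1,Y_2,Y_3]&=(2X_1+Y_3)/3, & \E[Y_3\mid X_1,Y_1,Y_2]&=Y_1+Y_2-X_1.
\end{align*}
The edges between the layers are $X_1\to Y_1$ and $X_1\to Y_3$, and $X_1$ appears in all eight regressions. Thus Definition~\ref{def:LAF} holds. So does Assumption~\ref{ass:screen}, since $A=\X_{-k}=\varnothing$ for every pair.

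For $j=Y_2$, the same matrix gives
\[
\E[Y_2\mid X_1]=X_1,\qquad
\E[Y_2\mid X_1,Y_3]=\E[Y_2\mid X_1,Y_1,Y_3]=(X_1+Y_3)/2.
\]
Hence $S_j=\{X_1\}$ and $\cmb_{\X}(j)=\{Y_3\}$, and \eqref{eq:pair} fails for both $T=\varnothing$ and $T=\{Y_3\}$.
\end{proof}

\subsection{Proof of Results in Section~\ref{sec:method}}

We use one rule, which combines decomposition and weak union \citep{dawid1979}:
\begin{quote}
A relation $j\indep U\mid Z$ remains true when nodes of $U$ are \emph{dropped}, or are \emph{moved} into the conditioning set.
\end{quote}
It holds for every distribution. The relation says that $\E[f(j)\mid Z,U]=\E[f(j)\mid Z]$ for bounded measurable $f$, and by the tower property all conditioning sets between $Z$ and $Z\cup U$ then give the same conditional expectation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q=\PA_j\cap\Y$. Definition~\ref{def:LAF}, with $T=\varnothing$ and $T=\Y_{-j}$, gives $\PA_j\cap\X\subseteq S_j$.

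(i) Suppose $k\notin\PA_j$, so that $\PA_j\cap\X\subseteq A$. No node of $\X$ descends from $j$, so the Markov property gives $j\indep\X\setminus\PA_j\mid\PA_j$. Moving $A\setminus\PA_j$ gives \eqref{eq:joint} with $T=Q$. Conversely, suppose \eqref{eq:joint} holds for some $T$. Moving every node except $k$ gives
\begin{equation}\label{eq:full}
j\indep k\mid\X_{-k}\cup T,
\end{equation}
so $k\notin\PA_j$ by Definition~\ref{def:LAF}.

(ii) It suffices to show that $Q\subseteq\cmb_{\X}(j)$. If $u\in\Y_{-j}\setminus\cmb_{\X}(j)$, moving every node except $u$ in \eqref{eq:cmb} gives $j\indep u\mid V\setminus\{u,j\}$. Hence $u\notin Q$ by Assumption~\ref{ass:within}.

(iii) Dropping every node except $k$ turns \eqref{eq:joint} into \eqref{eq:pair}, so (ii) gives the ``only if'' half. The other half is Assumption~\ref{ass:screen}.
\end{proof}

\subsection{Proof of Results in Section~\ref{sec:gauss}}

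\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Center the variables, and write $t=\E[t\mid\X]+r_t$ for $t\in\Y$. The first term is a linear combination of the variables in $S_t^{(0)}$, and the vector $(r_t)_{t\in\Y}$ is independent of $\X$. Therefore
\[
\E[j\mid\X,T]=\E[j\mid\X]+\E\big[r_j\mid(r_t)_{t\in T}\big]
\]
is a linear combination of the variables in $D_T\cup T$. By the tower property, it equals $\E[j\mid D_T\cup\{k\}\cup T]$. The coefficient of $k$ is thus the same in both regressions, so the independence in the proposition is equivalent to \eqref{eq:full}.

By the proof of Theorem~\ref{thm:main}, non-adjacency implies \eqref{eq:full} with $T=\PA_j\cap\Y$, and \eqref{eq:full} for any $T$ implies non-adjacency. The same proof shows that $\PA_j\cap\Y\subseteq\cmb_{\X}(j)$ under Assumption~\ref{ass:within}.
\end{proof}

\end{document}
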